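\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathbf X}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Almost Sure Limit Theorems for Rank Statistics with Square Integrable Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish the almost sure central limit theorem for simple linear rank statistics of independent random vectors under H\'ajek's conditions on the score function. The theorem of Denker and Tabacu required a bounded second derivative. More generally, for differences of monotone square integrable score functions, continuous or not, an almost sure limit theorem holds at the natural scale if and only if the averaged distributions converge. For smooth scores we also treat smaller variances. When the vectors have bounded dimension, a variance of at least $n^{1-o(1/\ln\ln\ln n)}$ is sufficient, and $o$ cannot be replaced by $O$. In particular, the polynomial growth assumed in the earlier theorem is not enough. As an application, logarithmic quantile estimation is justified for normal scores in the $c$-sample problem with dependent samples.
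\end{abstract}

\section{Almost sure limit theorems for nonlinear statistics}\label{sec:1}

An almost sure central limit theorem (ASCLT) recovers the limit law of a sequence of statistics from one realization of the data. If $Y_k$ is computed from the first $k$ observations, one forms
\begin{equation}\label{eq:G}
\widehat G_n(t)=\Big(\sum_{k=1}^n\frac1k\Big)^{-1}\sum_{k=1}^n\frac1k\,\I(Y_k\le t)
\end{equation}
and asks whether $\widehat G_n$ converges with probability one to the weak limit of $Y_n$. When it does, the quantiles of $\widehat G_n$ can serve as critical values, and no covariances have to be estimated. This method, logarithmic quantile estimation (LQE), goes back to \cite{THA} and \cite{FRI}.

We first recall what is known. The ASCLT for sums of i.i.d.\ variables is due to \cite{BRO}, \cite{SCH} and \cite{LP}. Berkes and Cs\'aki \cite{BC} showed that a weak limit theorem for functions of independent variables has an almost sure version if the influence of an initial segment of the data decays at a specified rate. Variance inequalities for nonlinear functions were applied to logarithmic averages in \cite{CCS}, and critical phenomena for the averaging weights were studied in \cite{HOR}.

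For rank statistics of independent observations, H\'ajek \cite{HAJ} proved asymptotic normality when the score function is a difference of two monotone, absolutely continuous, square integrable functions. Hoeffding \cite{HOE} obtained explicit centering constants under a slightly stronger condition. Brunner and Denker \cite{BD} treated independent vectors of varying dimension with dependent coordinates. The work closest to ours is that of Denker and Tabacu \cite[Theorem 2.1]{DT}, who state an ASCLT in this last model and apply it to LQE (see also \cite{DT2}). They assume that the score function has a bounded second derivative, which excludes the normal and the Savage scores. We know of no ASCLT in this model for unbounded scores.

Our main result is the ASCLT for the whole of H\'ajek's class. For independent observations it needs nothing beyond the hypotheses of his weak limit theorem. The difficulty is that square integrability supplies no rate for the influence of an initial segment, so \cite{BC} does not apply directly. Instead we bound the variance of the entire logarithmic average, using the fact that ranks can only increase as data are added. Hardy's inequality then makes these variances summable. Our second result concerns smooth scores and small variances. Here the theorem of \cite{DT} turns out to need an additional hypothesis. We prove a corrected version under a weaker condition on the dimensions, and for bounded dimensions we determine how small the variance may be.

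Section \ref{sec:2} contains the model and the limit theorems. They are applied to the dependent $c$-sample problem in Section \ref{sec:3}. Section \ref{sec:4} gives the counterexample which shows that the variance condition is sharp. The estimates on which the proofs rest are derived in Section \ref{sec:5}.

\section{Almost sure central limit theorem for general scores}\label{sec:2}

We work in the model of \cite{BD} and \cite{DT}. Let $\X_i=(X_{i1},\dots,X_{im_i})$, $i\ge1$, be independent random vectors with continuous marginal distribution functions $F_{ij}$, and suppose that ties have probability zero. The dependence within each vector is otherwise arbitrary. Put
\[
N(n)=\sum_{i=1}^n m_i,\qquad M_n=\max_{i\le n}m_i,\qquad V_n=\sum_{i=1}^n m_i^2\le M_nN(n).
\]
Let $R_{ij}(n)$ be the rank of $X_{ij}$ among the $N(n)$ coordinates of $\X_1,\dots,\X_n$. Given regression constants with $|\lambda_{ij}^{(n)}|\le1$ and a score function $J:(0,1)\to\mathbb R$, define, with sums over $i\le n$ and $j\le m_i$,
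\begin{align*}
H_n&=\frac1{N(n)}\sum_{i,j}F_{ij}, & F_n&=\frac1{N(n)}\sum_{i,j}\lambda_{ij}^{(n)}F_{ij},\\
S_n(J)&=\sum_{i,j}\lambda_{ij}^{(n)}J\Big(\frac{R_{ij}(n)}{N(n)+1}\Big), & \mu_n(J)&=N(n)\int J(H_n)\,dF_n .
\end{align*}
Thus $S_n-\mu_n$ is the statistic $N(n)T_n(J)$ of \cite{DT}.

Let $\bar J(u)$ be the total variation of $J$ on the closed interval with endpoints $u$ and $1/2$, and set
\[
\|J\|_*^2=\int_0^1\bar J(u)^2\,du,\qquad \mathcal J=\{J:\|J\|_*<\infty\}.
\]
By the Jordan decomposition, $\mathcal J$ consists of the differences of two nondecreasing square integrable functions. Absolute continuity always refers to compact subintervals of $(0,1)$.

For absolutely continuous $J\in\mathcal J$, choose $y_n$ with $H_n(y_n)=1/2$ and put
\[
\psi_{ij}^{(n)}(y)=\lambda_{ij}^{(n)}\big(J(H_n(y))-J(\tfrac12)\big)+\int_y^{y_n}J'(H_n)\,dF_n ,
\]
\[
\xi_i^{(n)}=\sum_{j=1}^{m_i}\big(\psi_{ij}^{(n)}(X_{ij})-E\psi_{ij}^{(n)}(X_{ij})\big),\qquad
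\sigma_{k,n}^2=\sum_{i=1}^k\Var\xi_i^{(n)},\qquad \sigma_n=\sigma_{n,n}.
\]
For smooth $J$, the sum $\sum_{i\le n}\xi_i^{(n)}$ is the linear term $N(n)B_n(J)$ of \cite{DT}, so $\sigma_n=\sigma_n(J)$ has the same meaning as there. We have $|dF_n|\le dH_n$, and $H_n$ maps the measure $dH_n$ to Lebesgue measure on $(0,1)$. Hence $|\psi_{ij}^{(n)}|\le2\bar J(H_n)$, and
\begin{equation}\label{eq:xi}
\sigma_n^2\le4M_nN(n)\|J\|_*^2,\qquad |\xi_i^{(n)}|\le4m_i\sup\bar J .
\end{equation}

We call weights $d_k\ge0$ with partial sums $D_n$ \emph{admissible} if
\begin{equation}\label{eq:W}
W:=\sup_{q\ge0}\sum_{k:\,2^q\le N(k)<2^{q+1}}d_k<\infty
\qquad\text{and}\qquad \liminf_{n\to\infty}\frac{D_n}{\ln N(n)}>0 .
\end{equation}
Throughout, $\Phi$ is the standard normal distribution function, $C$ denotes constants that do not depend on $n$, and finitely many undefined terms of a sum are omitted.

\begin{theorem}\label{th:main}
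Let $J\in\mathcal J$ be absolutely continuous and let $(d_k)$ be admissible. Assume that
\begin{equation}\label{eq:nd}
\frac{M_n}{N(n)}\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\sigma_n^2}{M_nN(n)}>0 .
\end{equation}
Then $Y_n=(S_n-ES_n)/\sigma_n$ is asymptotically standard normal, and with probability one
\[
\lim_{n\to\infty}\frac1{D_n}\sum_{k=1}^n d_k\,\I(Y_k\le t)=\Phi(t)\qquad\text{for all }t\in\mathbb R .
\]
Both conclusions also hold for $Y_n=(S_n-\mu_n)/\sigma_n$ if
\begin{equation}\label{eq:hoe}
\int_0^1\sqrt{u(1-u)}\,|J'(u)|\,du<\infty .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:main}
(1) The weights $d_k=1/k$ are admissible if $M_n\le CN(n)/n$, for instance if the $m_i$ are bounded or $m_i\asymp i^\beta$ with $\beta>0$. Indeed, $N(n)/n\ge N(k)/(Ck)$ for $k\le n$ gives the first condition in (\ref{eq:W}), and $m_n/N(n)\le C/n$ gives $\ln N(n)=O(\ln n)$. Under (\ref{eq:nd}) the weights $d_k=m_k/N(k)$ are always admissible, with $W\le2$ and $D_n\sim\ln N(n)$.

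(2) For $m_i=1$, (\ref{eq:nd}) is H\'ajek's condition that the variance be of order $n$. Square integrability cannot be dropped: for i.i.d.\ observations and nonconstant regression constants, $\sigma_n^2$ is a positive multiple of $\Var J(U)$ with $U$ uniform.

(3) Condition (\ref{eq:hoe}) is Hoeffding's. It implies $J\in\mathcal J$ by Minkowski's inequality. It holds if $|J'(u)|\le C(u(1-u))^{-3/2+\delta}$ for some $\delta>0$, and so for the normal scores $\Phi^{-1}(u)$ and the Savage scores $-\ln(1-u)$.
\end{remark}

Theorem \ref{th:main} is a consequence of the next result, which assumes neither continuity of the scores nor a normal limit.

\begin{theorem}\label{th:transfer}
Let $J_1,\dots,J_c\in\mathcal J$, and let $\mathbf S_n$ be the vector of the statistics $S_n(J_l)$, each with its own regression constants. Let $(d_k)$ be admissible and put $Y_n=(\mathbf S_n-a_n)/b_n$, where $a_n\in\mathbb R^c$ is arbitrary, $b_n>0$ and $\inf_n b_n^2/(M_nN(n))>0$. Then for every bounded Lipschitz function $f$ on $\mathbb R^c$,
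\begin{equation}\label{eq:slln}
\frac1{D_n}\sum_{k=1}^n d_k\big(f(Y_k)-Ef(Y_k)\big)\to0\qquad\text{a.s.}
\end{equation}
Consequently $D_n^{-1}\sum_{k\le n}d_k\delta_{Y_k}$ converges weakly to a given probability measure $G$ almost surely if and only if $D_n^{-1}\sum_{k\le n}d_kP(Y_k\in\cdot\,)$ converges weakly to $G$.
\end{theorem}

\begin{proof}
We may assume $0\le f\le1$. Let $\ell(n)=\lfloor\log_2N(n)\rfloor$. By (\ref{eq:W}), $D_n\asymp\ell(n)$ for large $n$. Fix $\theta>1$ and put $n_\nu=\min\{n:D_n\ge\theta^\nu\}$. Since $d_k\le W$, we have $D_{n_\nu}\sim\theta^\nu$, and so $\ell_\nu:=\ell(n_\nu)\asymp\theta^\nu$.

Let $(g_s)$ be the square summable sequence of Lemma \ref{lem:avg}, and write $\bar g_\ell=(\ell+1)^{-1}\sum_{s=0}^\ell g_s$. By that lemma, the variance of the left side of (\ref{eq:slln}) at $n=n_\nu$ is, for large $\nu$, at most
\[
C(\ell_\nu+1)\,\bar g_{\ell_\nu}^{\,2}\le4C\sum_{\ell=\ell_\nu}^{2\ell_\nu}\bar g_\ell^{\,2},
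\]
because $\bar g_\ell\ge\bar g_{\ell_\nu}/2$ in this range. Each $\ell$ lies in a bounded number of the intervals $[\ell_\nu,2\ell_\nu]$. Hardy's inequality $\sum_\ell\bar g_\ell^{\,2}\le4\sum_sg_s^2$ therefore shows that the variances are summable in $\nu$. Hence (\ref{eq:slln}) holds along $(n_\nu)$.

Between $n_\nu$ and $n_{\nu+1}$ the sum in (\ref{eq:slln}) changes by at most $D_{n_{\nu+1}}-D_{n_\nu}$. The upper limit of the modulus of the left side is thus at most $\theta-1$ a.s. Letting $\theta\downarrow1$ along a sequence proves (\ref{eq:slln}). The last assertion follows because weak convergence on $\mathbb R^c$ is determined by countably many bounded Lipschitz functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:lin}, (\ref{eq:nd}) and Lindeberg's theorem, $(S_n-ES_n)/\sigma_n$ is asymptotically standard normal. Under (\ref{eq:hoe}), Lemma \ref{lem:cen} gives $ES_n-\mu_n=o(\sigma_n)$. Now apply Theorem \ref{th:transfer} with $b_n=\sigma_n$, and with $a_n=ES_n$ or $a_n=\mu_n$.
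\end{proof}

For smooth scores the variance may be much smaller than $M_nN(n)$. In \cite[Theorem 2.1]{DT} the ASCLT is stated for bounded $J''$ under the following conditions, in which $r_k=\min\{n:N(n)\ge k^2\}$:
\begin{itemize}
\item[(a)] $\sigma_k/\sigma_n\le C(k/n)^\gamma$ for all $k\le n$ and some $\gamma>0$;
\item[(b)] $\sum_k(M_{r_k}/\sigma_{r_k})^2<\infty$, \ $(\ln r_k)M_{r_k}/\sigma_{r_k}\to0$, \ and $M_n\le CM_{r_k}$ for $r_k\le n<r_{k+1}$.
\end{itemize}
We shall see in Section \ref{sec:4} that these conditions do not suffice. The quantity to be controlled is $\sigma_{k,n}$ rather than $\sigma_k$.

\begin{theorem}\label{th:smooth}
Let $J$ have a Lipschitz derivative and let $M_n/\sigma_n\to0$. Suppose that there are integers $1\le k_n\le n$ such that
\begin{equation}\label{eq:kn}
\ln\frac n{k_n}=o\Big(\frac{\ln n}{\ln\ln\ln n}\Big)\qquad\text{and}\qquad
\sum_n\frac{\sigma_{k_n,n}^2+M_{k_n}M_n}{\sigma_n^2\;n\ln n}<\infty .
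\end{equation}
Then, with probability one,
\begin{equation}\label{eq:asclt}
\lim_{n\to\infty}\frac1{\ln n}\sum_{k=1}^n\frac1k\,\I\Big(\frac{S_k-\mu_k}{\sigma_k}\le t\Big)=\Phi(t)\qquad\text{for all }t\in\mathbb R .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rem}, (\ref{eq:xi}) and Lindeberg's theorem, $Y_n=(S_n-\mu_n)/\sigma_n$ is asymptotically standard normal. It is therefore enough to prove (\ref{eq:slln}) for $d_k=1/k$ and Lipschitz $f$ with $0\le f\le1$.

As in \cite{BC}, we remove an initial segment of the data. Let $\widetilde Y_n=E(Y_n\mid\X_i,\ k_n<i\le n)$. By (\ref{eq:es}) and Lemma \ref{lem:rem},
\[
\sigma_n^2\,E(Y_n-\widetilde Y_n)^2\le2\sigma_{k_n,n}^2+C\frac{V_{k_n}V_n}{N(n)^2}\le2\sigma_{k_n,n}^2+CM_{k_n}M_n .
\]
So $\sum_n(Y_n-\widetilde Y_n)^2/(n\ln n)$ has finite expectation. By Kronecker's lemma and the Cauchy--Schwarz inequality, the logarithmic averages of $|Y_k-\widetilde Y_k|$ tend to zero a.s.\ and in mean. Hence we may replace $Y_k$ by $\widetilde Y_k$ in (\ref{eq:slln}).

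Put $\tau_n=1+\max_{l\le n}\ln(l/k_l)$, so that $\tau_n=o(\ln n/\ln\ln\ln n)$. Split the sum
\[
\Theta_n=\sum_{l\le n}\frac1l\big(f(\widetilde Y_l)-Ef(\widetilde Y_l)\big)
\]
into the blocks $s\tau_n\le\ln l<(s+1)\tau_n$, $s\ge0$. For large $n$ there are at most $2\ln n/\tau_n$ blocks, each of modulus at most $2\tau_n$. Block $s$ depends only on the $\X_i$ with $(s-1)\tau_n<\ln i<(s+1)\tau_n$. Thus the even blocks are independent, and so are the odd ones. Hoeffding's inequality for bounded independent summands gives
\[
P(|\Theta_n|>\epsilon\ln n)\le4\exp\Big(-\frac{\epsilon^2\ln n}{64\,\tau_n}\Big).
\]
For the sequence $(n_\nu)$ from the proof of Theorem \ref{th:transfer} we have $\ln\ln\ln n_\nu\sim\ln\nu$. These probabilities are therefore summable along $(n_\nu)$ for every $\epsilon>0$, and we conclude as in that proof.
\end{proof}

\begin{corollary}\label{cor:smooth}
If $J$ has a Lipschitz derivative, each of the following implies (\ref{eq:asclt}):
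\begin{itemize}
\item[(i)] condition (a) holds, $\sigma_{k,n}\le C\sigma_k$ for $k\le n$, and $M_n/\sigma_n\to0$;
\item[(ii)] the $m_i$ are bounded and $\sigma_n^2\ge n^{1-\epsilon_n}$ for large $n$, where $0\le\epsilon_n=o(1/\ln\ln\ln n)$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i) take $k_n=\lceil n(\ln n)^{-1/\gamma}\rceil$ for large $n$. Then $\sigma_{k_n,n}+M_{k_n}\le C\sigma_{k_n}\le C\sigma_n/\ln n$. In case (ii) take $k_n=\lceil n^{1-\epsilon_n}/\ln n\rceil$, and note that $\sigma_{k,n}^2\le Ck$ by (\ref{eq:xi}). In both cases the first condition in (\ref{eq:kn}) holds, and the terms of the series are $O(1/(n\ln^2n))$.
\end{proof}

\begin{remark}
The proof of Lemma 5.6 in \cite{DT} treats the $\xi_i^{(n)}$ as if they did not depend on $n$, in which case $\sigma_{k,n}=\sigma_k$. Moreover, (a) and (b) imply $M_n/\sigma_n\to0$. Part (i) thus contains the theorem of \cite{DT} whenever that step is justified, and it replaces the three requirements in (b) by one that involves no rate.
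\end{remark}

\section{Example: unbounded scores for dependent samples}\label{sec:3}

Let $m_i=c$ and $F_{ij}=F_{(j)}$ for all $i$, and consider the hypothesis $H_0:F_{(1)}=\dots=F_{(c)}$. Let $J$ be absolutely continuous and satisfy (\ref{eq:hoe}). Write $S_n^{(l)}$ for the rank statistic with regression constants $\I(j=l)-1/c$, and put
\[
Q_n=\frac1n\sum_{l=1}^c\big(S_n^{(l)}\big)^2 .
\]
Up to normalization, this is the Kruskal--Wallis statistic studied in \cite{DT} when $J(u)=u$, and the van der Waerden statistic when $J=\Phi^{-1}$. For $0<\alpha<1$ let $\hat t_n=\inf\{t:\widehat G_n(t)\ge1-\alpha\}$, where $\widehat G_n$ is given by (\ref{eq:G}) with $Y_k=Q_k$.

Here $H_n=H:=c^{-1}\sum_jF_{(j)}$. Under $H_0$ we have $F_n=0$ for each $l$, and the linear terms form the vectors
\[
\xi_i=\Big(J(H(X_{il}))-\frac1c\sum_{j=1}^cJ(H(X_{ij}))\Big)_{1\le l\le c}.
\]
Let $\Sigma_i$ be the covariance matrix of $\xi_i$.

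\begin{corollary}
(i) Suppose that $H_0$ holds and that $n^{-1}(\Sigma_1+\dots+\Sigma_n)$ converges to a matrix $\Sigma\ne0$. Then $\hat t_n$ converges a.s.\ to the $(1-\alpha)$-quantile of $|Z|^2$, where $Z\sim\mathcal N(0,\Sigma)$, and $P(Q_n>\hat t_n)\to\alpha$.

(ii) If the numbers $\int J(H)\,dF_{(l)}$ are not all equal, then $P(Q_n>\hat t_n)\to1$.
\end{corollary}

\begin{proof}
(i) By Lemmas \ref{lem:lin} and \ref{lem:cen} and the multivariate Lindeberg theorem, $n^{-1/2}(S_n^{(l)})_{l\le c}$ converges in distribution to $Z$. Theorem \ref{th:transfer} with $b_n=\sqrt n$ and the continuous mapping theorem show that $\widehat G_n$ converges a.s.\ to the distribution function of $|Z|^2$. This function is continuous, and strictly increasing on $[0,\infty)$. So the quantiles converge, and Slutsky's theorem gives the level.

(ii) By Lemmas \ref{lem:rep} and \ref{lem:cen}, $S_n^{(l)}/n\to\int J(H)\,d(F_{(l)}-H)$ in probability. Hence $Q_n/n$ has a positive limit in probability. On the other hand, (\ref{eq:riem}) gives $|S_k^{(l)}|\le Ck$, so that $Q_k\le Ck$ for all $k$. The indices $k\le n^{1-\alpha/2}$ carry asymptotic weight $1-\alpha/2$ in $\widehat G_n$. Therefore $\hat t_n\le Cn^{1-\alpha/2}$ for large $n$.
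\end{proof}

\section{Sharpness of the variance condition}\label{sec:4}

We now show that $o$ cannot be replaced by $O$ in Corollary \ref{cor:smooth}(ii), even for Wilcoxon scores and independent observations.

\begin{theorem}\label{th:counter}
Let $\eta>0$, $J(u)=u$ and $m_i=2$. There are independent variables $X_{ij}$ with continuous distributions, and constants $\lambda_{ij}\in\{-1,0,1\}$ not depending on $n$, such that
\[
\sigma_n^2\asymp n^{1-\eta/\ln\ln\ln n}\qquad(n\to\infty),
\]
conditions (a) and (b) hold, and with probability one (\ref{eq:asclt}) fails at $t=0$.
\end{theorem}

\begin{proof}
\emph{Construction.} Put $\epsilon(x)=\eta/\ln\ln\ln x$ and $w(x)=x^{1-\epsilon(x)}$. The derivative of $\ln w$ with respect to $\ln x$ tends to $1$ from below. So, for a large integer $n_0$,
\begin{equation}\label{eq:w}
(y/x)^{3/4}\le w(y)/w(x)\le y/x\qquad(n_0\le x\le y).
\end{equation}
For $\nu\ge0$ define
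\[
n_{\nu+1}=\big\lceil n_\nu^{1+\epsilon(n_\nu)/2}\big\rceil,\qquad q_\nu=\frac{n_{\nu+1}}{n_\nu},\qquad K_\nu=\lceil w(n_{\nu+1})\rceil .
\]
Then $q_\nu\to\infty$, and we take $n_0$ so large that all $q_\nu\ge8$. By (\ref{eq:w}),
\[
K_\nu\le2q_\nu w(n_\nu)\le8n_\nu/q_\nu\le n_\nu .
\]
For $n_\nu<i\le n_{\nu+1}$ let $\pi_i=(w(i)/w(n_{\nu+1}))^{1/2}$, which lies in $[q_\nu^{-1/2},1]$.

Let $I_\nu=(\nu,\nu+1)$. All $X_{ij}$ are independent, and $X_{i1},X_{i2}$ have the same law, chosen as follows.
\begin{itemize}
\item For $i\le n_0$ the law is uniform on $I_{-1}$, and $(\lambda_{i1},\lambda_{i2})=(1,-1)$.
\item For $n_\nu<i\le n_\nu+K_\nu$ it is uniform on $I_\nu$, and $(\lambda_{i1},\lambda_{i2})=(1,-1)$. We call these indices group $\nu$.
\item For $n_\nu+K_\nu<i\le n_{\nu+1}$ it is the mixture of the uniform laws on $I_\nu$ and $I_{-1}$ with weights $\pi_i$ and $1-\pi_i$, and $\lambda_{i1}=\lambda_{i2}=0$.
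\end{itemize}
The observations of the third kind spread out the ranks of group $\nu$. They make the variance grow while adding almost no new randomness.

\emph{The variance.} We have $F_n=0$ and $\xi_i^{(n)}=\lambda_{i1}(H_n(X_{i1})-H_n(X_{i2}))$. On $I_\nu$ the function $H_n$ is linear, with slope $p_{\nu,n}$, say. Each index $i\le n$ of group $\nu$ contributes $p_{\nu,n}^2/6$ to $\sigma_n^2$. The slopes satisfy
\begin{align*}
p_{\nu,n}&\le K_\nu/n+\pi_n\le9\pi_n&&(n_\nu<n\le n_{\nu+1}),\\
p_{\nu,n}&\ge n^{-1}\textstyle\sum_{n/2<i\le n}\pi_i\ge\pi_n/3&&(2n_\nu\le n\le n_{\nu+1}),\\
p_{\nu,n}&=p_{\nu,n_{\nu+1}}\,n_{\nu+1}/n\asymp n_{\nu+1}/n&&(n>n_{\nu+1}).
\end{align*}
Let $\nu\ge1$ and $n_\nu<n\le n_{\nu+1}$. Since $\pi_n^2K_\nu\asymp w(n)$, group $\nu$ contributes $O(w(n))$ to $\sigma_n^2$, and its contribution has exact order $w(n)$ if $n\ge2n_\nu$. The earlier groups together contribute an amount of exact order $w(n_\nu)(n_\nu/n)^2$. This is $O(w(n))$, and has exact order $w(n)$ if $n<2n_\nu$. The indices $i\le n_0$ contribute a bounded amount, which is positive for every $n$. Hence all $\sigma_n>0$ and $\sigma_n^2\asymp w(n)$. By (\ref{eq:w}), condition (a) holds with $\gamma=3/8$. Condition (b) holds because $M_n=2$, $r_k\asymp k^2$ and $\sigma_{r_k}^{-2}=O(k^{-3/2})$.

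\emph{Reduction to one group.} Call $n$ regular if $2n_\nu\le n\le n_{\nu+1}$ for some $\nu\ge1$. Since $q_\nu\to\infty$, the other integers have logarithmic density zero. Let $\zeta_\nu$ be the sum of $X_{i1}-X_{i2}$ over group $\nu$, normalized to have variance one. By the preceding estimates and Lemma \ref{lem:rem}, for regular $n$,
\[
Y_n:=\frac{S_n-\mu_n}{\sigma_n}=\kappa_n\zeta_\nu+\rho_n,\qquad E\rho_n^2\le C\Big(\frac{n_\nu^2}{n^2}+\frac1{w(n)}\Big),
\]
with constants $\kappa_n\ge\kappa>0$. Next, $\ln\ln n_{\nu+1}-\ln\ln n_\nu\sim\epsilon(n_\nu)/2$. For fixed $0<\delta\le1$ this gives
\begin{equation}\label{eq:count}
\#\{\nu:\ l\le\ln\ln n_\nu<l+\delta\}\sim\frac{2\delta}\eta\ln l\qquad(l\to\infty).
\end{equation}
Taking $\delta=1$ we see that $\sum_\nu1/\ln n_\nu<\infty$. Hence the sum of $E\rho_n^2/(n\ln n)$ over regular $n$ is finite. By Kronecker's lemma, the set
\[
\mathcal E=\{n:\ n\text{ is not regular, or }|\rho_n|\ge\kappa\}
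\]
has logarithmic density zero a.s.

\emph{Failure of the limit theorem.} Take $\delta=\min(1,\eta/5)$, and for $l\in\mathbb N$ let $\mathcal A_l$ be the set of indices in (\ref{eq:count}). These sets are disjoint, and $\#\mathcal A_l\le\frac12\ln l$ for large $l$. The $\zeta_\nu$ are independent, and $P(\zeta_\nu\ge1)\to1-\Phi(1)>e^{-2}$. So the events $\{\zeta_\nu\ge1\text{ for all }\nu\in\mathcal A_l\}$ are independent and have probability at least $1/l$ for large $l$. By the Borel--Cantelli lemma, infinitely many of them occur a.s.

The union of the intervals $(n_\nu,n_{\nu+1}]$, $\nu\in\mathcal A_l$, is an interval $(u_l,v_l]$ with $\ln u_l\sim e^l$ and $\ln v_l\sim e^{l+\delta}$. If the $l$th event occurs, then $Y_n>0$ for all $n\in(u_l,v_l]\setminus\mathcal E$. Along these $l$,
\[
\frac1{\ln v_l}\sum_{u_l<n\le v_l}\frac1n\,\I(Y_n\le0)\to0 .
\]
If (\ref{eq:asclt}) held at $t=0$, the limit would be $(1-e^{-\delta})/2>0$.
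\end{proof}

\section{Auxiliary results on the fluctuations of rank statistics}\label{sec:5}

For fixed $i$, a prime on a random quantity means that it is computed after replacing $\X_i$ by an independent copy $\X_i'$. We use the Efron--Stein inequality (\cite{ES}, \cite{STE}) in the following form. If $Z$ is a square integrable function of $\X_1,\dots,\X_n$, $Z^{(i)}$ is its value after replacing $\X_i$, and $k\le n$, then
\begin{equation}\label{eq:es}
E\big(Z-E(Z\mid\X_i,\ k<i\le n)\big)^2\le\frac12\sum_{i=1}^kE(Z-Z^{(i)})^2 .
\end{equation}
The case $k=n$ is the usual bound for $\Var Z$, and the general case follows by conditioning.

When $n$ is fixed we write $N=N(n)$, $x=(i,j)$, $\lambda_x=\lambda_{ij}^{(n)}$, and
\[
U_x=H_n(X_x),\qquad\widehat U_x=\frac{R_x(n)}{N+1}.
\]
Since $\bar J$ decreases on $(0,1/2]$ and increases on $[1/2,1)$,
\begin{equation}\label{eq:riem}
\sum_{r=1}^N\bar J\Big(\frac r{N+1}\Big)^2\le(N+1)\|J\|_*^2 .
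\end{equation}
The variance bound in the first lemma is a version for random vectors of H\'ajek's variance inequality \cite{HAJ}.

\begin{lemma}\label{lem:rep}
Let $J\in\mathcal J$ and $A_{i,n}=\sum_{j}\bar J(\widehat U_{ij})$. Then for $i\le n$, almost surely,
\[
|S_n-S_n'|\le2(A_{i,n}+A_{i,n}').
\]
Moreover, $\Var S_n\le16M_nN(n)\|J\|_*^2$.
\end{lemma}

\begin{proof}
Put $a(s)=J(s/(N+1))$ and $\Gamma_s=\{x:R_x\le s\}$. Summation by parts gives
\[
S_n=a(N)\sum_x\lambda_x-\sum_{s=1}^{N-1}\big(a(s+1)-a(s)\big)\sum_{x\in\Gamma_s}\lambda_x .
\]
Let $e_s$ be the number of $j$ for which $(i,j)$ belongs to exactly one of $\Gamma_s$ and $\Gamma_s'$. Outside the $i$th vector, these two sets are initial segments of the same ordering. Since $\#\Gamma_s=\#\Gamma_s'$, the lengths of the segments differ by at most $e_s$. Hence $\#(\Gamma_s\triangle\Gamma_s')\le2e_s$, and
\[
|S_n-S_n'|\le2\sum_{j=1}^{m_i}\ \sum_{R_{ij}\wedge R_{ij}'\le s<R_{ij}\vee R_{ij}'}|a(s+1)-a(s)|\le2(A_{i,n}+A_{i,n}').
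\]
By (\ref{eq:es}) and the Cauchy--Schwarz inequality,
\[
\Var S_n\le8\sum_iEA_{i,n}^2\le8M_nE\sum_x\bar J(\widehat U_x)^2 .
\]
Now use (\ref{eq:riem}).
\end{proof}

\begin{lemma}\label{lem:avg}
In the setting of Theorem \ref{th:transfer} there are numbers $g_s\ge0$ with $\sum_sg_s^2<\infty$ such that, for all $n$ and $\ell=\lfloor\log_2N(n)\rfloor$,
\[
\Var\Big(\sum_{k=1}^nd_kf(Y_k)\Big)\le C(\ell+1)\Big(\sum_{s=0}^\ell g_s\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $h(u)=\sum_{l=1}^c(\bar J_l(u)+\bar J_l(1-u))$ for $u\le1/2$, and $h(u)=0$ for $u>1/2$. Then $h$ is nonincreasing and square integrable, and $\sum_l\bar J_l(u)\le h(u)+h(1-u)$. Put
\[
g_s=2^{-s/2}h(2^{-s-1}),\qquad h_k(r)=\frac{d_k}{\sqrt{N(k)}}\,h\Big(\frac r{N(k)+1}\Big).
\]
Comparing $g_s^2$ with the integral of $h^2$ over $[2^{-s-2},2^{-s-1}]$ gives $\sum_sg_s^2\le4\int h^2$.

Replacing $\X_i$ affects only the terms with $k\ge i$, and for these $b_k^{-1}\le C(m_iN(k))^{-1/2}$. We apply (\ref{eq:es}), then Lemma \ref{lem:rep}, and then the Cauchy--Schwarz inequality in $j$, which cancels the factor $1/m_i$. This bounds the variance by $CE(\Lambda+\widetilde\Lambda)$, where
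\[
\Lambda=\sum_{i=1}^n\sum_{j=1}^{m_i}\Big(\sum_{k=i}^nh_k(R_{ij}(k))\Big)^2
\]
and $\widetilde\Lambda$ is the same expression for the reversed ranks $N(k)+1-R_{ij}(k)$. These are the ranks of the variables $-X_{ij}$, so it suffices to bound $\Lambda$.

Let $k\le l$. For $i\le k$ we have $R_{ij}(l)\ge R_{ij}(k)$, and the ranks $R_{ij}(k)$ run through $1,\dots,N(k)$. Since $h_l$ is nonincreasing,
\[
\sum_{i=1}^k\sum_{j=1}^{m_i}h_k(R_{ij}(k))\,h_l(R_{ij}(l))\le\sum_{r=1}^{N(k)}h_k(r)h_l(r).
\]
Expanding the squares in $\Lambda$ and collecting them again, we obtain the nonrandom bound
\[
\Lambda\le\sum_{r=1}^{N(n)}\Big(\sum_{k\le n:\,N(k)\ge r}h_k(r)\Big)^2 .
\]
Let $2^p\le r<2^{p+1}$. If $k$ occurs in the inner sum and $2^q\le N(k)<2^{q+1}$, then $p\le q\le\ell$ and $r/(N(k)+1)\ge2^{p-q-1}$. Hence $h_k(r)\le d_k2^{-p/2}g_{q-p}$. By (\ref{eq:W}), the inner sum is at most $W2^{-p/2}\sum_{s\le\ell}g_s$. There are at most $2^p$ values of $r$ for each $p=0,\dots,\ell$. Therefore $\Lambda\le W^2(\ell+1)(\sum_{s\le\ell}g_s)^2$.
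\end{proof}

\begin{lemma}\label{lem:emp}
The variable $\Delta=N^{-1}+\max_x|\widehat U_x-U_x|$ satisfies $E\Delta^2\le CV_n/N^2$.
\end{lemma}

\begin{proof}
Let $\widehat H_n$ be the empirical distribution function of the $N$ observations. Then $\Delta\le2/N+\sup|\widehat H_n-H_n|$. Let $\varepsilon_i$ be random signs and let $j_i$ be uniform on $\{1,\dots,m_i\}$, all independent of each other and of the data. Symmetrization and Jensen's inequality give
\begin{align*}
N^2E\sup|\widehat H_n-H_n|^2&\le4E\sup_y\Big|\sum_i\varepsilon_i\sum_j\I(X_{ij}\le y)\Big|^2\\
&\le4E\sup_y\Big|\sum_i\varepsilon_im_i\I(X_{ij_i}\le y)\Big|^2 .
\end{align*}
Condition on the $X_{ij_i}$ and arrange them in increasing order. The last supremum becomes a maximum of partial sums of the $\varepsilon_im_i$. By Doob's inequality the right side is at most $16V_n$.
\end{proof}

The second estimate in the next lemma is of the type obtained in \cite{BD}. The first one isolates the effect of a single vector.

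\begin{lemma}\label{lem:rem}
Let $J$ have a Lipschitz derivative, and put $Z_n=S_n-\mu_n-\sum_{i\le n}\xi_i^{(n)}$. Then, with $C$ depending only on $J$,
\[
E(Z_n-Z_n^{(i)})^2\le C\frac{m_i^2V_n}{N^2}\quad(i\le n),\qquad EZ_n^2\le C\frac{V_n^2}{N^2}\le CM_n^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$ and let $\chi(y)=\sum_j(\I(X_{ij}\le y)-\I(X_{ij}'\le y))$, so that $|\chi|\le m_i$. For $x$ outside the $i$th vector, $\widehat U_x-\widehat U_x'=\chi(X_x)/(N+1)$. By the mean value theorem,
\[
J(\widehat U_x)-J(\widehat U_x')=\frac1NJ'(U_x)\chi(X_x)+O\Big(\frac{m_i}N(\Delta+\Delta')\Big).
\]
For $x$ in the $i$th vector,
\[
J(\widehat U_x)-J(\widehat U_x')=J(U_x)-J(U_x')+O(\Delta+\Delta').
\]
The corresponding difference for $\xi_i^{(n)}$ equals
\[
\sum_j\lambda_{ij}\big(J(U_{ij})-J(U_{ij}')\big)+\int J'(H_n)\chi\,dF_n .
\]
Consequently
\[
Z_n-Z_n^{(i)}=\frac1N\sum_{k\ne i}\sum_{j}\lambda_{kj}J'(U_{kj})\chi(X_{kj})-\int J'(H_n)\chi\,dF_n+O\big(m_i(\Delta+\Delta')\big).
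\]
Given $\X_i$ and $\X_i'$, the first term is a sum over $k$ of independent variables bounded by $Cm_im_k/N$. Its conditional variance is at most $Cm_i^2V_n/N^2$. Its conditional mean differs from the integral only by the missing term $k=i$, which is $O(m_i^2/N)$. Since $m_i^2\le V_n$, Lemma \ref{lem:emp} gives the first estimate. By (\ref{eq:es}), $\Var Z_n\le CV_n^2/N^2$.

It remains to bound $EZ_n=\sum_x\lambda_xE(J(\widehat U_x)-J(U_x))$. For $x=(i,j)$ we have $E(R_x\mid\X_i)=NU_x+O(m_i)$, so $E(\widehat U_x-U_x\mid\X_i)=O(m_i/N)$. Taylor's formula yields
\[
|EZ_n|\le C\sum_{i=1}^nm_i\Big(\frac{m_i}N+E\Delta^2\Big)\le C\frac{V_n}N.\qedhere
\]
\end{proof}

We pass from smooth to general scores by H\'ajek's approximation method.

\begin{lemma}\label{lem:lin}
Let $J\in\mathcal J$ be absolutely continuous, let $M_n/N(n)\to0$, and put $\beta_n=\sqrt{M_nN(n)}$. Then
\[
E\Big(S_n-ES_n-\sum_{i\le n}\xi_i^{(n)}\Big)^2=o(\beta_n^2),
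\]
and for every $\tau>0$
\[
\sum_{i\le n}E\big[(\xi_i^{(n)})^2\,\I(|\xi_i^{(n)}|>\tau\beta_n)\big]=o(\beta_n^2).
\]
\end{lemma}

\begin{proof}
Given $\epsilon>0$, we can write $J=J_1+J_2$ with $J_1'\in C_c^\infty(0,1)$ and $\|J_2\|_*<\epsilon$. Indeed, by dominated convergence, replacing $J'$ by $J'\I_{[\delta,1-\delta]}$ changes $J$ little in $\|\cdot\|_*$ when $\delta$ is small. The truncated derivative can then be approximated in $L^1$, and the $L^1$ norm of the derivative dominates $\|\cdot\|_*$.

Both $S_n$ and $\xi_i^{(n)}$ are linear in $J$. By Lemma \ref{lem:rem} for $J_1$, and Lemma \ref{lem:rep} and (\ref{eq:xi}) for $J_2$, the $L^2$ norm of $S_n-ES_n-\sum_i\xi_i^{(n)}$ is at most $C(J_1)M_n+6\epsilon\beta_n$. As $M_n=o(\beta_n)$, the first assertion follows.

By (\ref{eq:xi}), for large $n$ all $|\xi_i^{(n)}(J_1)|$ are at most $\tau\beta_n/2$. Then $|\xi_i^{(n)}(J)|>\tau\beta_n$ implies $|\xi_i^{(n)}(J)|\le2|\xi_i^{(n)}(J_2)|$. So the sum in the second assertion is at most $4\sigma_n^2(J_2)\le16\epsilon^2\beta_n^2$.
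\end{proof}

The last lemma extends Hoeffding's centering theorem \cite{HOE} to random vectors. Partial integration was used for related purposes in \cite{DR}.

\begin{lemma}\label{lem:cen}
Under the assumptions of Lemma \ref{lem:lin} and (\ref{eq:hoe}), $ES_n-\mu_n=o(\beta_n)$.
\end{lemma}

\begin{proof}
We start from
\[
J(\widehat U_x)-J(U_x)=\int_0^1\big(\I(U_x\le t)-\I(\widehat U_x\le t)\big)J'(t)\,dt .
\]
The sets $\{x:U_x\le t\}$ and $\{x:\widehat U_x\le t\}$ are initial segments of the ordered sample, so one contains the other. With $K(t)=\#\{x:U_x\le t\}$ it follows that
\[
|ES_n-\mu_n|\le\int_0^1E\big|K(t)-\lfloor(N+1)t\rfloor\big|\,|J'(t)|\,dt .
\]
The probabilities $p_x=P(U_x\le t)$ have average $t$. Hence $EK(t)=Nt$ and
\[
\Var K(t)\le M_n\sum_xp_x(1-p_x)\le\beta_n^2\,t(1-t).
\]
The quantity $|\lfloor(N+1)t\rfloor-Nt|$ equals $Nt$ for $t<1/(N+1)$, equals $N(1-t)$ for $t\ge N/(N+1)$, and is at most $1$ in between. In all three cases it is at most $2\sqrt{Nt(1-t)}$. Therefore
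\begin{equation}\label{eq:bias}
|ES_n-\mu_n|\le3\beta_n\int_0^1\sqrt{t(1-t)}\,|J'(t)|\,dt .
\end{equation}
Given $\epsilon>0$, write $J=J_1+J_2$ with $J_1'\in C_c^\infty(0,1)$ and $\int\sqrt{t(1-t)}\,|J_2'(t)|\,dt<\epsilon$. Lemma \ref{lem:rem} for $J_1$ and (\ref{eq:bias}) for $J_2$ give $|ES_n-\mu_n|\le C(J_1)M_n+3\epsilon\beta_n$, which proves the lemma.
\end{proof}

\end{document}
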